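# Dynamic Pricing with Inventory-Driven Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Xu, Wang, Chen and Wang, a seller faces a noisy linear demand that is censored by an arbitrary sequence of perishable inventories, and the worst-case regret is $\tilde\Theta(\sqrt T)$. We ask what each individual inventory sequence costs. Let $V_t$ be the sum of squared deviations of the first $t$ optimal prices from their mean, and let $\Psi=\sum_{t\le T}1/(\sqrt t+V_t)$. We give one algorithm, observing only sales, whose expected regret is $O(\Psi+\log^3T)$ for every inventory sequence and every bounded noise. For every sequence and every smooth noise, we prove a local minimax lower bound of $\Omega(\Psi)$, even for a seller who knows the noise law and observes lost sales. Thus inventory fluctuation can reduce the regret from $\sqrt T$ to polylogarithmic. The order matters too: the same inventories can cost $\Theta(T^{2/5})$ when sorted and $O(\log^3T)$ when shuffled.

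## 1 Introduction

A seller who does not know the price sensitivity of demand must vary the price to learn it. If the optimal price never changes, every variation loses revenue, and this tension produces the familiar $\sqrt T$ regret [3, 4].

Xu, Wang, Chen and Wang [1] studied pricing when an exogenous, perishable inventory caps the sales of each period. They proved $\tilde O(\sqrt T)$ regret and matched it with a lower bound for a market without censoring. Inventory, however, has two effects. It hides demand, and it also moves the optimal price. A seller who follows that movement experiments at no cost. Two variations on the examples of [1] show what is at stake.

**Example 1 (Tour Schedule).** A promoter has booked $T$ halls of evenly spread capacities. The order of the visits is irrelevant when demand is known. Does it matter when demand must be learned?

**Example 2 (Irregular Harvests).** One grocer receives the same quantity every day, and another receives whatever has ripened. How irregular must the deliveries be for the second grocer to learn more cheaply, whatever the demand noise?

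### 1.1 Problem Overview

An inventory sequence $\gamma_1,\dots,\gamma_T$ is fixed in advance.

> For $t=1,\dots,T$:
> 1. The seller sees $\gamma_t$ and posts a price $p_t$.
> 2. A hidden demand $d_t=a-bp_t+N_t$ is realized.
> 3. The seller observes $D_t=\min\{\gamma_t,d_t\}$ and earns $p_tD_t$. Leftovers are discarded.

The benchmark posts the optimal price $p_t^*$ for each $\gamma_t$. Our question is: *what is the best achievable regret for a given inventory sequence?*

### 1.2 Summary of Contributions

Up to constant factors and an additive $\log^3T$, the answer for smooth noise is the index $\Psi$ of the abstract (Theorems 1 and 2). When the optimal price responds to inventory, it gives the following rates (Corollary 1).

| Inventory sequence | Optimal regret |
|---|---|
| Constant, or too large to bind | $\Theta(\sqrt T)$ |
| Drifting like $(t/T)^k$, $k>0$ | $\Theta(T^{2k/(4k+1)})$ |
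| Evenly spaced and sorted | $\Theta(T^{2/5})$ |
| Evenly spaced and shuffled, or i.i.d. | $\Omega(\log T)$ and $O(\log^3T)$ |

We also determine when the optimal price responds (Theorem 3). Binding inventories that differ by more than the width of the noise support always have different optimal prices, and this threshold is sharp.

The upper bound faces three obstacles.

1. A new inventory level may require a part of the noise distribution that has always been censored. Paying to uncover it by explore-then-commit costs $\sqrt T$.
2. The free price variation occurs in censored rounds, where least squares is biased and the noise may have atoms.
3. The prices depend on past noise, so pricing errors could cancel the variation that we hope to use.

**Novelty.** To our knowledge, these are the first bounds below $\sqrt T$ in this model, and the first that match sequence by sequence. The algorithm is not told $\Psi$, and it does not need the Lipschitz noise CDF assumed in [1].

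### 1.3 Paper Structure

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 presents the algorithm, and Section 5 states and proves the bounds, with details in the Appendix. Sections 6 and 7 discuss limitations and conclude.

## 2 Related Works

**Pricing with adversarial inventory.** The model is from [1]. Zhang, Wang and Luo [2] established the minimax rate $\tilde\Theta(T^{2/3})$ for a nonparametric extension. They also noted that, under the assumptions of [1], two uncensored prices identify the whole model. Both papers study the worst sequence. Our rates require learning from the censored rounds themselves.

**Free exploration.** It is known that outside variation can replace price experiments. Den Boer and Zwart [6] obtained $O(\log^2T)$ regret for parametric demand over repeated finite-inventory seasons. Covariates play a similar role in [7]. In the platform model of [8], random supply shocks explore for free, with a transition at variance $T^{-1/2}$. Bu, Simchi-Levi and Xu [9] quantified the value of dispersed offline prices. We treat arbitrary sequences, with optimal prices that depend on an unknown and censored noise law. Our floor on price dispersion follows [4, 5], and our lower bound builds on the van Trees method of [4].

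**Estimation from censored data.** Our slope estimator is a weighted version of Gehan's pairwise statistic [11]; see [12, 13] for its regression relatives. Han, Zhou and Weissman [10] estimated a censored CDF interval by interval in first-price auctions. We use the dyadic decomposition known from [14], together with exponential weights [15]. Withholding observations to preserve independence is a device of Auer [16].

## 3 Problem Setup

We scale prices so that they range over $[0,1]$. The variables $N_t$ are i.i.d. with mean zero, and we write $Z_t=a+N_t$. Then $d_t(p)=Z_t-bp$ and $D_t(p)=\min\{\gamma_t,d_t(p)\}$. The seller knows $T\ge3$, but not $a$, $b$ or the noise law.

### 3.1 Definitions

**Definition 1 (Sales and Revenue).** Let $H(x)=\Pr[Z_t<x]$, and put
$$m_t(p)=\mathbb E D_t(p),\qquad h_t(p)=\Pr[D_t(p)<\gamma_t]=H(\gamma_t+bp),\qquad r_t(p)=p\,m_t(p).$$
Let $p_t^*=p^*(\gamma_t)$ maximize $r_t$ on $[0,1]$. It is unique by Lemma 1.

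**Definition 2 (Regret).** $\mathrm{Regret}=\sum_{t\le T}\big(r_t(p_t^*)-r_t(p_t)\big)$.

**Definition 3 (Dispersion Index).**
$$V_t=\min_{q}\sum_{s\le t}(p_s^*-q)^2,\qquad w_t=\sqrt t+V_t,\qquad \Psi=\sum_{t=1}^T\frac1{w_t}.$$

The sequence $w_t$ is increasing and satisfies $\sqrt t\le w_t\le2t$. Hence $\frac12\log T\le\Psi\le2\sqrt T$.

### 3.2 Assumptions

**Assumption 1 (Boundedness).** There are known constants with $0<b_{\min}\le b\le b_{\max}$ and, almost surely,
$$0\le d_t(1)\le\gamma_0<\gamma_{\min}\le\gamma_t\le\gamma_{\max}.$$

So demand is nonnegative, and the highest price never sells out. The assumptions of [1] imply this one. We choose the unit of quantity so that $\gamma_{\max}+b_{\max}<1$.

The next assumption is not used in the upper bound.

**Assumption 2 (Smooth Instance).** The noise has a density $f\in C^1(\mathbb R)$ with $J_f=\int f'^2/f<\infty$. For some $\rho_0>0$, every $\theta=(a,b)$ with $\|\theta-\theta_0\|_\infty\le\rho_0$ satisfies Assumption 1 and $a<2b$. Here $\theta_0$ is the instance under study.

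The condition $a<2b$ says that the uncensored optimum $a/(2b)$ is an interior price. The symbols $O$, $\lesssim$ and $\asymp$ hide factors that depend only on the constants of Assumption 1, and on $f,\rho_0$ when Assumption 2 is in force.

## 4 Algorithm Design

Our algorithm, **Sealed-Pair Pricing (SPP)**, ignores the sales of a round until it *opens* that round. Each round is opened at most once. Opening round $t$ means reading
$$\min\{D_t+U_t/T,\gamma_t\},$$
where $U_t$ is an independent uniform variable on $[0,1]$. In this section, $D_t$ denotes this perturbed reading. Put
$$L=\log^3T,\qquad \ell_t=L+\sqrt t,\qquad \sigma=(\gamma_{\min}-\gamma_0)/2.$$

> **Algorithm 1: SPP.** Start with $W=0$ and $\hat b=b_{\min}$. In each round $t$:
>
> 1. Independently draw a uniform label from $\{\text{learn},\text{seal},\text{match}\}$ and a uniform pointer $\pi_t\in\{t+1,\dots,4t\}$. Call $(s,t)$ *scheduled* if $t$ has label match and $s$ is the earliest round with label seal and $\pi_s=t$.
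> 2. **Paid round.** If round $t-1$ began a paid pair, post $1$ and open the pair $(t-1,t)$. Otherwise, if $W<\ell_t$, begin a paid pair by posting $1-\sigma$.
> 3. **Greedy round.** If Step 2 posts no price:
>    - Form $\hat g(p)=\hat m_t(p)-\hat b\,p\,\hat h_t(p)$ from the forecasts of Section 4.2.
>    - If $\hat g(1)\ge0$, set $p_t^-=p_t^+=1$. Otherwise use bisection to find adjacent multiples $p_t^-<p_t^+$ of $T^{-2}$ with $\hat g(p_t^-)\ge0>\hat g(p_t^+)$.
>    - Post $p_t^-$ or $p_t^+$ according to a fair coin.
>    - If the label is learn, open round $t$ and update the forecaster. If $(s,t)$ is scheduled and $s$ was greedy, open this pair.
> 4. If a pair was opened, add its squared price difference to $W$ and recompute $\hat b$ as in Section 4.3.

Bisection applies because $\hat g(0)\ge0$. Greedy rounds with label learn are called *learning rounds*.

### 4.1 Algorithm Design Overview

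The derivative of revenue is $m_t(p)-bp\,h_t(p)$. The terms $m_t$ and $h_t$ are means of quantities that the seller observes at the posted price, so predicting them needs no exploration. Only the factor $b$ needs price variation. The counter $W$ measures the variation collected so far, and SPP pays for more only when $W$ falls below $\ell_t$.

### 4.2 Forecasting Sales and Stockouts

Let $K=\lceil2\log_2T\rceil$. For $x\in[0,1)$, let $\underline x$ be $x$ rounded down to a multiple of $2^{-K}$. The binary expansion of $\underline x$ partitions $[0,\underline x)$ into a family $\mathcal I(x)$ of half-open dyadic intervals, at most one of each length $2^{-1},\dots,2^{-K}$.

There is one expert for each slope $\beta$ in $\mathcal B=(b_{\min}+T^{-3}\mathbb Z)\cap[b_{\min},b_{\max}]$. For each dyadic interval $I$, the expert keeps two running averages $\hat q_{I,0}$ and $\hat q_{I,1}$, which are zero before their first update.

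- **Update.** In a learning round, put $z=D_t+\beta p_t$. For each $I\in\mathcal I(\gamma_t+\beta p_t)$ and $i\in\{0,1\}$, add the observation $z^i\mathbf 1\{z\in I\}$ to the average $\hat q_{I,i}$.
- **Prediction.** At price $p$, put $x=\gamma_t+\beta p$. Predict $\phi_t(p)=(m_t(p),h_t(p))$ by
$$\phi_t^\beta(p)=\Big(\gamma_t-\sum_{I\in\mathcal I(x)}(x\hat q_{I,0}-\hat q_{I,1}),\ \sum_{I\in\mathcal I(x)}\hat q_{I,0}\Big),$$
clipped to $[0,1]^2$.

Let $y_s=(D_s,\mathbf 1\{D_s<\gamma_s\})$. The forecast $\hat\phi_t=(\hat m_t,\hat h_t)$ averages the experts with weights proportional to $\exp\big(-\frac14\sum_s\|y_s-\phi_s^\beta(p_s)\|^2\big)$, where $s$ runs over earlier learning rounds.

### 4.3 Estimating the Slope from Sealed Pairs

For an opened pair of rounds $i,j$, ordered so that $\Delta=p_i-p_j\ge0$, define
$$\psi(\beta)=\mathbf 1\{D_j<\gamma_j,\ D_j<D_i+\beta\Delta\}-\mathbf 1\{D_i<\gamma_i,\ D_i+\beta\Delta<D_j\}.$$
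Let $Q(\beta)$ be the sum of $\Delta\,\psi(\beta)$ over all opened pairs. This function is nondecreasing. We set
$$\hat b=\sup\big(\{b_{\min}\}\cup\{\beta\in[b_{\min},b_{\max}]:Q(\beta)\le0\}\big).$$

**Technical Highlights.** Nothing depends on the noise of an unopened round. We may therefore regard each $Z_t$ as drawn at the moment it is opened, so every opened pair consists of two fresh independent draws. The pointers link each round to others at a comparable time scale. This lets disjoint pairs capture a constant fraction of the dispersion of any price sequence.

## 5 Regret Analysis

### 5.1 Upper Bound

**Theorem 1 (Regret).** *Under Assumption 1, for every inventory sequence and every noise law, SPP satisfies*
$$\mathbb E[\mathrm{Regret}]\lesssim\Psi+\log^3T.$$

*Proof.* The argument has three parts.

1. Apart from the error in $\hat b$, the greedy rounds cost $O(L)$ in total (Lemmas 1–4).
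2. The squared error of $\hat b$ is of order $1/W$ (Lemma 5).
3. The counter $W$ keeps pace with $w_t$ (Lemma 6 and the final calculation).

The lemmas are proved in the Appendix. Put $g_t(p)=m_t(p)-bp\,h_t(p)$, $h_0=\gamma_{\min}/2$ and $\mu=2b_{\min}h_0$.

**Lemma 1 (Revenue Function).** *The function $r_t$ is concave and has a unique maximizer. For every $\beta\le b_{\max}$,*
$$m_t(p)-\beta p\,h_t(p)\ge2h_0-h_t(p).\tag{1}$$
*If $H$ is continuous, then $r_t'=g_t$, $h_t(p_t^*)\ge2h_0$, and*
$$\tfrac\mu2(p-p_t^*)^2\le r_t(p_t^*)-r_t(p)\le g_t(p)^2/\mu.\tag{2}$$

The constants in (2) do not depend on the smoothness of $H$. This is why a tiny perturbation suffices to handle atoms.

**Lemma 2 (Smoothing).** *It suffices to prove Theorem 1 when $H$ is $T$-Lipschitz, $b\in\mathcal B$, the prices $1-\sigma$ and $1$ never sell out, and opened sales are read without perturbation.*

We assume these properties for the rest of the proof. For a greedy round, let $\varepsilon_t$ be the larger of the two errors $\|\hat\phi_t(p_t^\pm)-\phi_t(p_t^\pm)\|$.

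**Lemma 3 (Forecast Error).** *There is an event $\mathcal E$ of probability $1-O(1/T)$ on which $\sum_{t\text{ greedy}}\varepsilon_t^2\lesssim L$.*

The idea is that learning an interval $I$ costs about $\Pr[Z\in I]\log T$. These probabilities sum to one at each dyadic level, so the order in which the intervals are uncovered is irrelevant.

Let $W_t$ and $e_t$ be the values of $W$ and $\hat b-b$ at the start of round $t$.

**Lemma 4 (Greedy Rounds).** *In every greedy round,*
$$(p_t-p_t^*)^2\lesssim r_t(p_t^*)-r_t(p_t)\lesssim\varepsilon_t^2+e_t^2+T^{-2}.$$
*On $\mathcal E$, only $O(L)$ rounds have $h_t(p_t)<h_0$.*

So almost all posted prices leave stock with constant probability. This makes the pairs informative.

**Lemma 5 (Slope Error).** *For $w>0$, let $\xi(w)=\mathbf 1_{\mathcal E}\max\{e_t^2:W_t\ge w\}$, with $\max\emptyset=0$. Then $\|\xi(w)\|_2:=(\mathbb E\,\xi(w)^2)^{1/2}\lesssim1/w$.*

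**Lemma 6 (Random Pairing).** *Let $Y_n$ be the sum of $(p_s^*-p_t^*)^2$ over the scheduled pairs $(s,t)$ with $t\le n$. Then $\mathbb EY_n\gtrsim V_n$ and $\operatorname{Var}Y_n\le5n$.*

We now combine the lemmas. Define
$$\bar W_t=\max\{W_t,\ell_t\},\qquad S_t=\mathbf 1_{\mathcal E}\sum_{s\le t,\ s\text{ greedy}}e_s^2 .$$
A greedy round $s$ has $W_s=\bar W_s\ge\sqrt s$. Lemma 5 therefore gives $\|S_t\|_2\le\sum_{s\le t}\|\xi(\sqrt s)\|_2\lesssim\sqrt t$.

Each paid pair adds $\sigma^2$ to $W$, so $O(\ell_t)$ paid pairs begin by time $t$. A scheduled pair counted in $Y_t$ was opened before round $t$, unless it contains a paid round or round $t$ itself. For an opened pair $i,j$,
$$(p_i^*-p_j^*)^2\le3\big[(p_i-p_j)^2+(p_i-p_i^*)^2+(p_j-p_j^*)^2\big].$$
Scheduled pairs are disjoint, so Lemmas 3 and 4 give $Y_t\lesssim W_t+\ell_t+S_t$ on $\mathcal E$. By Lemma 6, there is a constant $C$ such that, on $\mathcal E$,
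$$w_t\le C(\bar W_t+X_t),\qquad\text{where }X_t=S_t+|Y_t-\mathbb EY_t|\text{ satisfies }\|X_t\|_2\lesssim\sqrt t .$$
Let $A_t=\mathcal E\cap\{\bar W_t<w_t/(2C)\}$. On $A_t$ we have $X_t>w_t/(2C)$, so Markov's inequality gives $\Pr[A_t]^{1/2}\lesssim\sqrt t/w_t$. Splitting according to $A_t$ and applying Cauchy–Schwarz,
$$\mathbb E[e_t^2;\ \mathcal E,\ t\text{ greedy}]\le\mathbb E\,\xi\Big(\frac{w_t}{2C}\Big)+\|\xi(\sqrt t)\|_2\Pr[A_t]^{1/2}\lesssim\frac1{w_t},\tag{3}$$
$$\mathbb E[1/\bar W_t;\ \mathcal E]\le\frac{2C}{w_t}+\frac{\Pr[A_t]^{1/2}}{\sqrt t}\lesssim\frac1{w_t}.\tag{4}$$

By (3) and Lemmas 3 and 4, the greedy rounds contribute $O(L+\Psi)$ to the expected regret on $\mathcal E$.

For the paid rounds, let $\tau$ be the last time a paid pair begins. There are $O(\ell_\tau)$ paid rounds, each costing at most $1$. Since $\bar W_t\le\ell_\tau$ for all $t\le\tau$,
$$\sum_{t\le T}\frac1{\bar W_t}\ge\frac{\tau}{L+\sqrt\tau}\ge\sqrt\tau-L=\ell_\tau-2L .$$
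Hence (4) gives $\mathbb E[\ell_\tau;\mathcal E]\lesssim L+\Psi$. Finally, the complement of $\mathcal E$ contributes $O(1)$. ∎

### 5.2 Lower Bound

A policy that is told $\theta_0$ and $f$ has no regret at $\theta_0$, so a lower bound must involve nearby instances. We use a neighborhood on which $\Psi$ is essentially constant.

**Theorem 2 (Lower Bound for Every Sequence).** *Under Assumption 2, there is a constant $\kappa_0>0$ with the following property. Fix any $T$ and any inventory sequence, and put*
$$\Psi_0=\Psi(\theta_0),\qquad\Theta=\{\theta:\|\theta-\theta_0\|_\infty\le\kappa_0\Psi_0^{-1/2}\}.$$
*Then $\Psi_0/2\le\Psi(\theta)\le2\Psi_0$ on $\Theta$, and every policy satisfies*
$$\sup_{\theta\in\Theta}\mathbb E_\theta[\mathrm{Regret}]\gtrsim\Psi_0 .$$
*This holds even if the policy knows $f$, $\Theta$ and the whole inventory sequence, and observes $d_t$.*

The proof (Appendix A.7) rotates the demand line about a median optimal price. A low-regret policy gathers only $O(w_t+\Psi_0)$ Fisher information about this rotation by time $t$. Yet the rotation moves a constant fraction of the optimal prices.

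**Remark.** By Theorems 1 and 2, the minimax regret over $\Theta$ has order exactly $\Psi_0$ whenever $\Psi_0\ge\log^3T$. In that range, knowing the noise law, the lost sales and the future inventories is worth only a constant factor.

### 5.3 Which Inventories Explore?

**Theorem 3 (Response of the Optimal Price).** *Suppose that Assumption 1 holds, $a<2b$ and $|N_t|\le c$.*

1. *If $\gamma\ge a/2+c$, then $p^*(\gamma)=a/(2b)$. For all inventories $\gamma,\gamma'$,*
$$b\,\big(p^*(\gamma)-p^*(\gamma')\big)\ge\min\{\gamma',a/2+c\}-\gamma-2c .$$
2. *Let $H$ be continuous, let $\Gamma$ be a nondegenerate interval of inventories, and let $u=bp^*(\gamma)$ for some $\gamma\in\Gamma$. Then $p^*$ is constant on $\Gamma$ if and only if $1-H(x)=Ae^{-x/u}$ on $\Gamma+u$ for some $A\ge0$.*
3. *For every $\omega\in(0,1)$, some instance satisfying Assumption 2 has $p^*$ constant on an interval of length $2\omega c$ lying below $a/2+c$.*

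Below $a/2+c$, then, an inventory gap larger than $2c$ moves the price for every noise law, and no smaller threshold works. For continuous noise, the price can stay fixed over a range of binding inventories only if the noise is exactly exponential there.

**Corollary 1 (Rates).** *The following hold, with constants that may also depend on the instance and on the parameters named.*

1. *If all inventories have the same optimal price, then $\Psi\asymp\sqrt T$.*
2. *Let the inventories be i.i.d., or a uniformly shuffled list, independent of the noise. Suppose that $p^*(\gamma_1)\le q$ and $p^*(\gamma_1)\ge q+\delta$ each have probability at least $\alpha$, where $\alpha,\delta>0$. Then $\mathbb E\Psi\asymp\log T$.*
3. *Under Assumption 2, let $\gamma_t=\gamma+(\gamma'-\gamma)(t/T)^k$ with $k>0$ and $\gamma'\ne\gamma$. If $p^*$ has nonzero derivative at $\gamma$, then $\Psi\asymp T^{2k/(4k+1)}$. The same inventories in random order have $\mathbb E\Psi\asymp\log T$.*

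Every fixed i.i.d. inventory law falls under part 1 or part 2, so such laws admit no intermediate polynomial rate. Deterministic sequences realize every exponent in $(0,1/2]$.

## 6 Discussions

**The Remaining Gap.** Our bounds do not match when $\Psi=o(\log^3T)$. In particular, we do not determine the correct power of $\log T$ for i.i.d. inventories. The additive term comes from Lemma 3.

**Irregular Noise.** The lower bound needs some regularity. A seller who knows that there is no noise recovers $a$ and $b$ from two uncensored prices, whatever $\Psi$ is.

**Known Price Sensitivity.** If $b$ is known, set $\mathcal B=\{b\}$ and $\hat b=b$, and omit the paid rounds. Lemmas 2–4 then give $O(\log^3T)$ regret for every sequence and every noise law. All polynomial regret in this model is therefore due to the single unknown $b$.

**Adaptivity and Computation.** As in [1], the inventories are committed in advance. Our analysis does not cover an adversary who reacts to past sales. SPP runs in polynomial time, but its $O(T^3)$ experts make it impractical as written.

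## 7 Conclusions

The regret of pricing under inventory censoring is governed by how early, and how far, the inventories move the optimal price. One algorithm attains the resulting rate on every sequence, up to a constant factor and an additive $\log^3T$. Markets in which inventory never binds are among the hardest instances.

## Appendix A: Proof Details

### A.1 Proof of Lemma 1

Sales are nonnegative, so $m_t\ge\gamma_t(1-h_t)$. Since $\gamma_t+\beta p<1$, this gives (1).

We have $m_t(p)=\gamma_t-\int_0^{\gamma_t+bp}H$. Hence $r_t(p)=\int_0^pg_t$. Since $m_t$ is nonincreasing and $h_t$ is nondecreasing,
$$g_t(p)-g_t(p')\ge b\,h_t(p')(p'-p)\qquad\text{for }p<p'.\tag{5}$$
So $r_t$ is concave. If $g_t$ vanished on an interval, (1) would give $h_t\ge2h_0$ there, contradicting (5). This proves uniqueness.

Now let $H$ be continuous, so that $r_t'=g_t$. Either $g_t(p_t^*)\le0$, or $p_t^*=1$ and $h_t(p_t^*)=1$. In both cases $h_t(p_t^*)\ge2h_0$, using (1) in the first. By (5) and the optimality of $p_t^*$, we get $|g_t(p)|\ge\mu|p-p_t^*|$.

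Integrating gives the left side of (2). The right side follows from $r_t(p_t^*)-r_t(p)\le|g_t(p)|\,|p-p_t^*|$. ∎

### A.2 Proof of Lemma 2

We may assume $T>2/\sigma$, since otherwise the regret is $O(1)$. The perturbed reading equals $\min\{\tilde Z_t-bp_t,\gamma_t\}$, where $\tilde Z_t=Z_t+U_t/T$ has a $T$-Lipschitz CDF. Round $b$ down to $\tilde b\in\mathcal B$, and consider the market $(\tilde Z,\tilde b)$ with unperturbed readings.

This market satisfies Assumption 1 with $\gamma_0+2/T$ in place of $\gamma_0$. Its demand at price $1-\sigma$ is at most $\gamma_0+2/T+\sigma<\gamma_{\min}$. So it has all the listed properties.

Shifting $\tilde Z_t$ by at most $T^{-3}$ changes its law by at most $T^{-2}$ in total variation. The runs of SPP in the two markets can therefore be coupled to agree with probability at least $1-1/T$. The revenue functions differ by at most $2/T$, so the expected regrets differ by $O(1)$.

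Finally, (2) in the new market gives $(p_t^*-\tilde p_t^*)^2\le8/(\mu T)$. The quantity $\sqrt{V_t}$ is the Euclidean distance from $(p_s^*)_{s\le t}$ to the constant vectors, so it changes by $O(1)$. Thus the two indices $\Psi$ agree up to a constant factor. ∎

### A.3 Proof of Lemma 3

We use a standard form of Freedman's inequality.

**Fact.** Let $X_t$ be adapted, with $|X_t|\le C_0$ and $\mathbb E_{t-1}X_t^2\le C_0\,\mathbb E_{t-1}X_t$. With probability $1-O(T^{-2})$,
$$\Big|\sum_{t\le T}(X_t-\mathbb E_{t-1}X_t)\Big|\le\tfrac12\sum_{t\le T}\mathbb E_{t-1}X_t+O(C_0\log T).$$
This follows from Markov's inequality for the supermartingales $\exp\sum_t\big(\lambda(X_t-\mathbb E_{t-1}X_t)-\lambda^2\mathbb E_{t-1}X_t^2\big)$ with $\lambda=\pm1/(2C_0)$.

In Steps 1–3, conditional means are taken given the past and the current price and label.

*Step 1: one dyadic level.* Fix a length $2^{-k}$ and $i\in\{0,1\}$. Consider the rounds in which expert $b$ updates an interval $I$ of that length. This expert sees $z=\min\{Z_t,\gamma_t+bp_t\}$, and $I\subset[0,\gamma_t+bp_t)$. Its observation is therefore $\zeta_t=Z_t^i\mathbf 1\{Z_t\in I\}\in[0,1]$, with conditional mean $q_t=\mathbb E[Z^i;Z\in I]$. Let $\hat q_t$ be the average before the update, and let $n_t$ be the number of observations of $I$ after it.

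For a single interval, index its observations by $n$. The running-mean identity gives
$$\sum_n(1-1/n)(\zeta_n-\hat q_n)^2=\min_q\sum_n(\zeta_n-q)^2 .$$
Also, since $\sum_{n>j}\frac1{n(n-1)}=\frac1j$,
$$\sum_n\frac{(\zeta_n-\hat q_n)^2}{n}\le\sum_n\frac{\zeta_n+\hat q_n}{n}\le2\sum_n\frac{\zeta_n}n .$$
Adding these and summing over the intervals of the level,
$$\sum_t\big[(\zeta_t-\hat q_t)^2-(\zeta_t-q_t)^2\big]\le2\sum_t\zeta_t/n_t .$$
Each term on the left has conditional mean $(\hat q_t-q_t)^2$ and absolute value at most $2|\hat q_t-q_t|$. On the right, the conditional means satisfy
$$\sum_tq_t/n_t\le\sum_I\Pr[Z\in I](1+\log T)\le1+\log T.$$
Applying the Fact to both sides gives $\sum_t(\hat q_t-q_t)^2\lesssim\log T$.

*Step 2: the correct expert.* With $x=\gamma_t+bp$, we have $m_t(p)=\gamma_t-\mathbb E[x-Z;Z<x]$ and $h_t(p)=\Pr[Z<x]$. Replacing the event $\{Z<x\}$ by $\{Z<\underline x\}$ changes each by at most $T2^{-K}\le1/T$. The remaining error of expert $b$ is at most twice the sum of the absolute values of at most $2K$ errors from Step 1. By Cauchy–Schwarz,
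$$\sum_{t\text{ learning}}\|\phi_t^b(p_t)-\phi_t(p_t)\|^2\lesssim K^2\log T\lesssim L.$$

*Step 3: aggregation.* For $y\in[0,1]^2$, the map $\phi\mapsto\exp(-\|y-\phi\|^2/4)$ is concave on $[0,1]^2$. In each learning round, the total weight is therefore multiplied by at most $\exp(-\|y_t-\hat\phi_t(p_t)\|^2/4)$. So the forecaster's total squared loss exceeds that of expert $b$ by at most $4\log|\mathcal B|\lesssim\log T$.

For either prediction $\phi'$, the variable $\|y_t-\phi'\|^2-\|y_t-\phi_t(p_t)\|^2$ has conditional mean $\|\phi'-\phi_t(p_t)\|^2$ and absolute value at most $3\|\phi'-\phi_t(p_t)\|$. Two applications of the Fact give
$$\sum_{t\text{ learning}}\|\hat\phi_t(p_t)-\phi_t(p_t)\|^2\lesssim L .$$

*Step 4: all greedy rounds.* Whether round $t$ is greedy, and the value of $\varepsilon_t$, do not depend on its label or price coin. With conditional probability at least $1/6$, a greedy round is a learning round at a price attaining $\varepsilon_t$. One more application of the Fact gives $\sum\varepsilon_t^2\lesssim L$.

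We used the Fact $O(\log T)$ times, so a union bound completes the proof. ∎

### A.4 Proof of Lemma 4

The function $\tilde g(p)=m_t(p)-\hat b\,p\,h_t(p)$ is $2T$-Lipschitz. It is within $|e_t|$ of $g_t$ everywhere, and within $2\varepsilon_t$ of $\hat g$ at $p_t^\pm$.

If $p_t^-<p_t^+$, the sign change gives $|\tilde g(p_t)|\le2\varepsilon_t+2/T$. Hence $|g_t(p_t)|\le2\varepsilon_t+2/T+|e_t|$. By (1), also $h_t(p_t)\ge2h_0-2\varepsilon_t-2/T$.

If $p_t^-=p_t^+=1$, then $h_t(p_t)=1$. Either $g_t(1)\ge0$ and the price is optimal, or $|g_t(1)|\le2\varepsilon_t+|e_t|$.

The first claim now follows from (2). For the second, paid rounds have $h_t(p_t)=1$. A greedy round with $h_t(p_t)<h_0$ has $h_0^2\le8\varepsilon_t^2+8T^{-2}$, and Lemma 3 bounds the number of such rounds. ∎

### A.5 Proof of Lemma 5

*One pair.* Condition on everything that precedes the opening of a pair $i,j$, so that $Z_i,Z_j$ are independent with law $H$. Let $x=\min\{\gamma_i+bp_i,\gamma_j+bp_j\}$. Then
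$$\psi(b)=\mathbf 1\{Z_j<\min(x,Z_i)\}-\mathbf 1\{Z_i<\min(x,Z_j)\},$$
which has mean zero by symmetry.

Fix $\epsilon\in(0,1]$, and suppose $v=\epsilon\Delta>0$. The difference $\psi(b+\epsilon)-\psi(b)$ is nonnegative. It is at least $1$ when $Z_i\le Z_j<\min\{Z_i+v,x\}$.

Cut $[0,x)$ into at most $2/v$ half-open intervals of length at most $v$. By Cauchy–Schwarz, $Z_i$ and $Z_j$ lie in the same interval with probability at least $H(x)^2v/2$. By symmetry,
$$\mathbb E\psi(b+\epsilon)\ge\tfrac14H(x)^2\epsilon\Delta .\tag{6}$$
Exchanging the roles of $Z_i$ and $Z_j$ gives the same lower bound for $-\mathbb E\psi(b-\epsilon)$.

*All pairs.* Call a pair good if $H(x)\ge h_0$. On $\mathcal E$, the other pairs contribute $O(L)$ to $W$, by Lemma 4. Paid pairs are good, and they contribute at least $L$ before the first greedy round. So on $\mathcal E$, good pairs carry a constant fraction of $W$ at all times.

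Let $P$ be the sum, over opened pairs, of the conditional means of $\Delta\psi(b+\epsilon)$. By (6), there is a constant $\kappa>0$ with $P\ge\kappa\epsilon W$ at all times on $\mathcal E$. By Hoeffding's lemma,
$$M=\exp\big(\kappa\epsilon\,(P-Q(b+\epsilon))-\kappa^2\epsilon^2W/2\big)$$
is a nonnegative supermartingale starting at $1$.

If $\hat b>b+\epsilon$, then $Q(b+\epsilon)\le0$. If also $\mathcal E$ holds and $W\ge w$, then $M\ge\exp(\kappa^2\epsilon^2w/2)$. Ville's maximal inequality bounds the probability that this ever happens by $\exp(-\kappa^2\epsilon^2w/2)$.

The case $\hat b<b-\epsilon$ forces $Q(b-\epsilon)>0$ and is symmetric. Thus $\Pr[\xi(w)>\epsilon^2]\le2\exp(-\kappa^2\epsilon^2w/2)$. Since $\xi(w)\le1$, integrating this tail proves the lemma. ∎

### A.6 Proof of Lemma 6

*Variance.* Write $Y_n$ as a sum over the later endpoint $t$, with each term in $[0,1]$. Redrawing the label and pointer of round $r$ changes only the terms for $r$, its old pointer and its new pointer. The Efron–Stein inequality gives $\operatorname{Var}Y_n\le9n/2$.

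*Mean.* Let $s<t\le4s$. A round earlier than $s$ is sealed and points to $t$ with probability at most $\sum_{t/4\le r<t}\frac1{9r}\le\frac13$. Hence $(s,t)$ is scheduled with probability at least $\frac13\cdot\frac1{9s}\cdot\frac23$, and
$$\mathbb EY_n\gtrsim\sum_{s<t\le\min(4s,n)}\frac{(p_s^*-p_t^*)^2}{s}.\tag{7}$$

For $0\le j\le\lfloor\log_2n\rfloor$, let $B_j$ be the set of integers in $(n2^{-j-1},n2^{-j}]$, so that $|B_j|\asymp n2^{-j}$. Later blocks are empty. Let $\nu_j$ be the mean optimal price on $B_j$. The sum of squared deviations on $B_j\cup B_{j+1}$ is
$$v_j=\frac1{|B_j\cup B_{j+1}|}\sum_{s<t\text{ in }B_j\cup B_{j+1}}(p_s^*-p_t^*)^2 .$$
Every pair in this sum has $t\le4s$ and $s\lesssim|B_j|$, and it occurs for at most two values of $j$. So (7) gives $\sum_jv_j\lesssim\mathbb EY_n$.

Decomposing $v_j$ within and between its two blocks gives $\sum_{s\in B_j}(p_s^*-\nu_j)^2\le v_j$. When $B_{j+1}$ is nonempty, it also gives $|B_j|(\nu_j-\nu_{j+1})^2\lesssim v_j$. Telescoping,
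$$|B_j|^{1/2}|\nu_j-\nu_0|\lesssim\sum_{i<j}2^{-(j-i)/2}v_i^{1/2}.$$
Young's convolution inequality yields $\sum_j|B_j|(\nu_j-\nu_0)^2\lesssim\sum_iv_i$. Therefore
$$V_n\le\sum_{s\le n}(p_s^*-\nu_0)^2\lesssim\sum_jv_j\lesssim\mathbb EY_n.\qquad∎$$

### A.7 Proof of Theorem 2

Here $V_t$ and $w_t$ refer to $\theta_0$ unless another parameter is shown.

*Step 1: sensitivity of the optimal price.* Let $F$ be the noise CDF, and let $G(y)=\int_{-\infty}^yF$. Since $g_t(0)>0>g_t(1)=a-2b$, the optimal price is interior. So $u=bp_t^*$ solves
$$\gamma_t-G(\gamma_t+u-a)-uF(\gamma_t+u-a)=0.\tag{8}$$
This equation does not involve $b$. At its solution, $F\ge2h_0$ by Lemma 1. The implicit function theorem shows that $p_t^*$ is $C^1$ in $(a,b,\gamma_t)$, with
$$\nabla_\theta p_t^*=\frac{(\alpha_t,-p_t^*)}{b},\qquad\alpha_t=1-\frac{F}{2F+uf}\in[0,1-\kappa_1],\qquad\kappa_1=\frac{2h_0}{2+\|f\|_\infty}.\tag{9}$$

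We also have $p_t^*\ge1/2$. Indeed, with $x=\gamma_t+u$, equation (8) reads $u(1+H(x))=\mathbb E\min\{Z,x\}$. The right side is at least $b$, because $Z\ge b$ almost surely and $H(x)>0$ forces $x>b$.

*Step 2: the neighborhood.* Take $\kappa_0=\min\{\rho_0,\kappa_1b_{\min}/8\}$. By (9), on $\Theta$,
$$|p_t^*(\theta)-p_t^*(\theta_0)|\le\tfrac14\kappa_1\Psi_0^{-1/2}.$$
Since $w$ is increasing, $\Psi_0\ge t/w_t$ for all $t$. In particular $\Psi_0\ge1$, and
$$\sum_{s\le t}\big(p_s^*(\theta)-p_s^*(\theta_0)\big)^2\le w_t/16 .\tag{10}$$
Thus $\sqrt{V_t}$, and hence $\sqrt{w_t}$, changes by at most $\sqrt{w_t}/4$ when $\theta_0$ is replaced by $\theta$. This gives $\Psi_0/2\le\Psi(\theta)\le2\Psi_0$.

*Step 3: the prior.* Let $\rho=\kappa_0\Psi_0^{-1/2}$. Draw $\theta$ from the density
$$\lambda(\theta)=\prod_{i=1}^2\rho^{-1}\cos^2\frac{\pi(\theta_i-\theta_{0,i})}{2\rho}\qquad\text{on }\Theta.$$
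Let $R$ be the Bayes regret of the policy. By (2), $\sum_t\mathbb E(p_t-p_t^*(\theta))^2\lesssim R$.

We use the directional van Trees inequality [17]. Suppose the $C^1$ prior $\lambda$ vanishes on the boundary of its box, and the likelihood $\mathcal L$ is $C^1$ in $\theta$ with mean-zero score. Then for every $C^1$ target $\chi$, estimator $\hat\chi$ and fixed direction $v$,
$$\mathbb E(\hat\chi-\chi(\theta))^2\ge\frac{(\mathbb E\,\partial_v\chi)^2}{\mathbb E(\partial_v\log\mathcal L)^2+\mathbb E(\partial_v\log\lambda)^2}.\tag{11}$$

*Step 4: one block of rounds.* Fix $n=n_j=\lfloor T2^{-j}\rfloor\ge1$. Let $q\in[1/2,1]$ be a median of $p_t^*(\theta_0)$ over $n/2<t\le n$. At least $n/4$ of these prices are at least $q$, and at least $n/4$ are at most $q$. If $\bar p$ is the mean of the first $n$ optimal prices, it follows that $n(q-\bar p)^2\le4V_n$. Hence
$$\sum_{s\le n}(p_s^*(\theta_0)-q)^2\le5V_n.\tag{12}$$

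Take a round $t$ of this block with $p_t^*(\theta_0)\ge q$. We apply (11) with $\chi=p_t^*$, $\hat\chi=p_t$ and $v=(q,1)$.

By Steps 1 and 2, throughout $\Theta$,
$$-b\,\partial_vp_t^*=p_t^*(\theta)-\alpha_tq\ge\kappa_1q-\kappa_1/4\ge\kappa_1/4 .$$
So the numerator of (11) is bounded below by a constant. The prior term in the denominator is at most $2\pi^2/\rho^2\lesssim\Psi_0$.

The likelihood of the uncensored history depends on $\theta$ only through $\prod_{s<t}f(d_s-a+bp_s)$. Its score is a sum of martingale differences, so by (10) and (12),
$$\mathbb E(\partial_v\log\mathcal L)^2=J_f\,\mathbb E\sum_{s<t}(p_s-q)^2\lesssim R+w_n.$$
Thus at least $n/4$ rounds of the block have $\mathbb E(p_t-p_t^*)^2\gtrsim1/(R+\Psi_0+w_n)$.

*Step 5: summation.* The blocks are disjoint, the intervals $[n_j,2n_j+1]$ cover $\{1,\dots,T\}$, and $w$ is increasing. Therefore
$$R\gtrsim\sum_j\frac{n_j}{R+\Psi_0+w_{n_j}}\gtrsim\sum_{t\le T}\frac1{R+\Psi_0+w_t}.$$
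If $R\ge\Psi_0$, we are done, so suppose $R<\Psi_0$. The rounds with $w_t<\Psi_0/4$ have $\sqrt t<\Psi_0/4$, so they contribute at most $\Psi_0/2$ to $\sum_t1/w_t=\Psi_0$. All other rounds satisfy $R+\Psi_0+w_t\le9w_t$. The last sum is therefore at least $\Psi_0/18$, and $R\gtrsim\Psi_0$. ∎

### A.8 Proof of Theorem 3

*Part 1.* Revenue is at most $p(a-bp)$. When $\gamma\ge a/2+c$, equality holds at $p=a/(2b)$, which proves the first claim.

For any $\gamma$, if $bp<a-c-\gamma$, then $p<1$ and revenue equals $p\gamma$ near $p$, so $p$ is not optimal. If $bp>a+c-\gamma$, then revenue equals $p(a-bp)$ near $p$, so $p$ is optimal only if $bp=a/2$. Hence
$$a-c-\gamma\le bp^*(\gamma)\le\max\{a+c-\gamma,\ a/2\}.$$
Subtract the upper bound at $\gamma'$ from the lower bound at $\gamma$.

*Part 2.* By concavity, the interior price $u/b$ is optimal at inventory $\gamma$ exactly when
$$\gamma-\int_0^{\gamma+u}H-uH(\gamma+u)=0.$$
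This holds at one point of $\Gamma$. It holds on all of $\Gamma$ if and only if $H$ is differentiable on $\Gamma+u$ with $uH'=1-H$. The solutions of this equation are the stated exponentials.

*Part 3.* Take $c=1$ and $u=10$; quantities can be rescaled afterwards. On $[-\omega,\omega]$, let $1-F(y)=Ae^{-y/10}$, with $A$ chosen to make its average $1/2$. Then $0.49<A\le0.5$, and the values lie in $(0.4,0.6)$.

Extend $1-F$ to a smooth nonincreasing function that equals $1$ on $(-\infty,-1]$ and $0$ on $[1,\infty)$, with average $0.8$ on $[-1,-\omega]$ and average $0.2$ on $[\omega,1]$. Then $\int_{-1}^1(1-F)=1$, so the noise has mean zero. Its Fisher information is finite because $f'^2\le2\|f''\|_\infty f$.

Set $\bar\gamma=G(0)+10F(0)\in[5,5.7]$, $a=\bar\gamma+10$ and $b=a-2$. Demand at price $1$ lies in $[1,3]$. So Assumption 2 holds with $\gamma_0=3.5$, $\gamma_{\min}=4$, $\gamma_{\max}=7$ and $[b_{\min},b_{\max}]=[12,15]$.

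Equation (8) holds at inventory $\bar\gamma$ with $u=10$. By part 2, $p^*$ is constant on $[\bar\gamma-\omega,\bar\gamma+\omega]$, which lies below $a/2+1$. ∎

### A.9 Proof of Corollary 1

*Part 1.* Here $V_t=0$ for all $t$.

*Part 2.* Hoeffding's inequality holds for sampling with or without replacement [18]. With probability at least $1-2e^{-\alpha^2t/2}$, each of the two price groups contains at least $\alpha t/2$ of the first $t$ rounds. Any point is at distance at least $\delta/2$ from one of the groups, so in that case $V_t\ge\alpha\delta^2t/8$. Therefore
$$\mathbb E\Psi\le\sum_{t\le T}\Big(\frac8{\alpha\delta^2t}+2e^{-\alpha^2t/2}\Big)\lesssim\log T .$$
The reverse bound holds for every sequence.

*Part 3.* By Appendix A.7, $p^*$ is $C^1$ in the inventory. It is therefore Lipschitz, and it is bi-Lipschitz near $\gamma$. The identity $V_t=\frac1t\sum_{s<s'\le t}(p_s^*-p_{s'}^*)^2$ gives $V_t\lesssim t(t/T)^{2k}$ for all $t$. It gives the reverse bound for $2\le t\le\eta T$, with some constant $\eta>0$.

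Since $V_t$ is nondecreasing, we obtain $w_t\asymp\sqrt t+t(t/T)^{2k}$ for all $t\le T$. The two terms balance at $t_0=T^{4k/(4k+1)}$, so
$$\Psi\asymp\sum_{t\le t_0}t^{-1/2}+\sum_{t_0<t\le T}T^{2k}t^{-2k-1}\asymp T^{2k/(4k+1)}.$$
Finally, $p^*$ is continuous and nonconstant between $\gamma$ and $\gamma'$. For large $T$, the shuffled list therefore satisfies part 2 with fixed $\alpha$ and $\delta$. ∎
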